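# How finely can the Gaussian manifold be split?

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Blockwise GIGO* (Bensadon, [2]) attaches an optimization algorithm, with one learning rate per factor, to each decomposition of a statistical manifold into Fisher-orthogonal factors. We ask how small these factors can be for the manifold of Gaussian distributions in dimension $d$.

We prove that the classical Cholesky and regression decompositions are asymptotically optimal among all smooth decompositions, even local ones. The dimensions $d_a$ of the factors always satisfy $\max d_a\geq(1-o(1))d$ and $\sum d_a^p\geq(1-o(1))d^{p+1}/(p+1)$ for every $p>1$, and both bounds are attained. We also show that at most $440kd$ of the $d(d+3)/2$ parameters lie in factors of dimension at most $k$, which is sharp up to the constant for all $k\leq d$. Hence the largest possible number of learning rates lies between $2d$ and $O(d\log d)$.

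The proofs treat a curvature identity as a matrix version of an edge colouring with no rainbow four-cycle.

## Introduction

Let $\mathbb G_d$ be the family of nondegenerate Gaussian distributions on $\mathbb R^d$, with the Fisher metric. An information-geometric optimization algorithm [13] minimizes a black-box function by moving a point of $\mathbb G_d$ in the direction of an estimated natural gradient. In practice, different groups of parameters are given different learning rates.

Bensadon [2] gave this practice a geometric form. One writes the manifold as a product whose factors are orthogonal at every point (a *compatible splitting*), and follows a geodesic in each factor, each with its own step size. He showed that the splitting into mean and covariance yields the xNES algorithm [10]. Since $\mathbb G_d$ has dimension $d(d+3)/2$, there seems to be room for much finer splittings. Could every parameter have its own learning rate? If not, how small can the groups be?

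The finest splittings we know of are triangular. The Cholesky parametrization of eNES [17] has orthogonal blocks of dimensions $d,d,d-1,\dots,1$. Regressing each coordinate on the previous ones (see [14]) gives $2d$ blocks, with asymptotically the same sizes.

Orthogonal parameters are a classical subject in statistics (see [7], and [15] for recent examples). In geometry, analytic metrics in dimension four can be locally block diagonalized [11]. There is also a curvature obstruction to fully diagonal coordinates, which Gauduchon and Moroianu [9] used for the complex and quaternionic projective spaces. Our starting point is the block version of that obstruction. We know of no earlier result bounding the sizes of the blocks for $\mathbb G_d$.

Sections 1 and 2 set up the problem. Section 1 gives the definitions and the constructions. Section 2 derives the curvature condition and turns it into two estimates on products of matrices.

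In Section 3, we prove that no splitting is asymptotically finer than the triangular ones (Theorems 8 and 9). In particular, some block is always about as large as the mean vector.

In Section 4, we show that the maximal number of parameters in blocks of dimension at most $k$ is of order $kd$ (Theorem 13).

Finally, Section 5 deals with the number of blocks. We determine its maximum up to a logarithmic factor in general, and exactly for splittings invariant under triangular changes of variables.

## 1 Definitions: compatible splittings, blockwise GIGO

### 1.1 Splittings

We use a local version of the definition in [2].

**Definition 1.** A *compatible splitting* of a nonempty open set $\Theta\subset\mathbb G_d$ is a diffeomorphism $\Theta\cong\Theta_1\times\dots\times\Theta_m$ such that, at every point, the tangent spaces $V_1,\dots,V_m$ of the factors are pairwise orthogonal. We call the $V_a$ *blocks*, and write $d_a=\dim V_a\geq1$. The splitting is *global* if $\Theta=\mathbb G_d$.

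Locally, this is the same thing as a parametrization in which the Fisher matrix is block diagonal. Unless stated otherwise, our bounds hold for every $\Theta$. Our examples are all global. The twisted Fisher metrics of [2] are isometric to multiples of the Fisher metric, so the bounds apply to them too.

Given weighted samples $(x^{(i)},w_i)$, blockwise GIGO computes the natural gradient of $\sum_iw_i\ln P_\theta(x^{(i)})$. It then moves in the $a$-th factor, the others being frozen, for a time $\delta t_a$ along the geodesic whose initial speed is the $V_a$-component of this gradient.

### 1.2 Triangular splittings

A vector $x$ with law in $\mathbb G_d$ can be written in a unique way as
$$x_j=\beta_j^T\xi_j+\sigma_jz_j,\qquad \xi_j=(1,x_1,\dots,x_{j-1})^T,$$
with $\beta_j\in\mathbb R^j$, $\sigma_j>0$, and $z\sim\mathcal N(0,I)$. The following fact is classical.

**Proposition 2 (Regression splitting).** The parameters $\beta_1,\sigma_1,\dots,\beta_d,\sigma_d$ form a global compatible splitting with $2d$ blocks.

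*Proof.* The scores of $\beta_j$ and $\sigma_j$ are $z_j\xi_j/\sigma_j$ and $(z_j^2-1)/\sigma_j$. They have mean zero given $x_1,\dots,x_{j-1}$, so they are orthogonal to all scores with a smaller index. They are orthogonal to each other because $E[z_j(z_j^2-1)]=0$. ∎

The corresponding algorithm is explicit. With $S_j=E[\xi_j\xi_j^T]$, the metrics of the two factors are $\mathrm d\beta_j^TS_j\,\mathrm d\beta_j/\sigma_j^2$ and $2(\mathrm d\ln\sigma_j)^2$. Since $S_j$ does not depend on $\beta_j$, the update is
$$\beta_j\leftarrow\beta_j+\delta t_j\,\sigma_jS_j^{-1}\sum_iw_iz_j^{(i)}\xi_j^{(i)},\qquad 
\sigma_j\leftarrow\sigma_j\exp\Big(\frac{\delta t_j'}2\sum_iw_i\big((z_j^{(i)})^2-1\big)\Big).$$

By accepting a few larger blocks, one can obtain many more small ones.

**Proposition 3.** For $1\leq k\leq d$, there is a global compatible splitting in which the blocks of dimension at most $k$ have total dimension at least $kd/4$.

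*Proof.* Cut $x$ into consecutive subvectors $y_l$, of which $\lfloor d/k\rfloor$ have length $k$. Write $y_l=B_l(1,y_1,\dots,y_{l-1})+r_l$, with independent residuals $r_l\sim\mathcal N(0,\Sigma_l)$. Given $y_1,\dots,y_{l-1}$, the score of $B_l$ is linear in $r_l$, and the score of $\Sigma_l$ is a centred even function of $r_l$. So the $B_l$ and the $\Sigma_l$ form a compatible splitting.

Now split each $\Sigma_l$ as in Proposition 2, without intercepts. This produces blocks of dimension at most $k$, of total dimension at least $\lfloor d/k\rfloor k(k+1)/2\geq kd/4$. ∎

## 2 Curvature, rainbow quadruples

### 2.1 The curvature of $\mathbb G_d$

Affine maps act transitively on $\mathbb G_d$ by isometries. We can therefore assume that $\mathcal N(0,I)\in\Theta$, and work at this point.

**Notation 4.** We set $n=d+1$ and number the coordinates of $\mathbb R^n$ from $0$ to $d$. For matrices and linear maps, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Hilbert–Schmidt product and norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ are the operator and trace norms. Inequalities between symmetric matrices refer to the positive semidefinite order.

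We identify a tangent vector $(\dot\mu,\dot\Sigma)$ with the symmetric matrix
$$X=\frac1{\sqrt2}\begin{pmatrix}0&\dot\mu^T\\ \dot\mu&\dot\Sigma\end{pmatrix}.$$
The tangent space becomes $T=\{X\in\mathrm{Sym}_n:X_{00}=0\}$, and the Fisher metric becomes $\langle\cdot,\cdot\rangle$. The covariance directions form the subspace $T_0=\{X\in T:Xe_0=0\}$, of codimension $d$. We set $h(X,Y)=(Xe_0)^T(Ye_0)$. This is the bilinear form of one half of the orthogonal projection onto $T\cap T_0^\perp$.

The curvature of $\mathbb G_d$ was computed by Skovgaard [16]. We use it in the form of the Gauss equation for the Calvo–Oller embedding [3], see [6, Theorem A]. In our notation, that theorem says that the sectional curvature of the plane spanned by an orthonormal pair $X,Y$ is
$$-\tfrac12\|[X,Y]\|^2+2\big(h(X,X)h(Y,Y)-h(X,Y)^2\big).$$
Sectional curvatures determine the curvature tensor, which is therefore, up to the sign convention,
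$$R(X,Y,Z,W)=\operatorname{tr}([X,Y]ZW)+2h(X,Z)h(Y,W)-2h(Y,Z)h(X,W).\tag{1}$$

**Definition 5.** A quadruple of tangent vectors is *rainbow* if its members belong to four different blocks.

**Proposition 6.** $R$ vanishes on rainbow quadruples.

For blocks of dimension one, this is the obstruction used in [9], and the proof is the same.

*Proof.* Take coordinates adapted to the product. We have
$$2g(\nabla_{\partial_i}\partial_j,\partial_l)=\partial_ig_{jl}+\partial_jg_{il}-\partial_lg_{ij},$$
which is zero when $i,j,l$ belong to three different blocks. Hence $\nabla_XY\in V_a+V_b$ for vector fields $X\in V_a$ and $Y\in V_b$ with $a\neq b$. If $i,j,l$ belong to different blocks $a,b,c$, applying this twice shows that $\nabla_{\partial_i}\nabla_{\partial_j}\partial_l-\nabla_{\partial_j}\nabla_{\partial_i}\partial_l$ lies in $V_a+V_b+V_c$. ∎

It helps to keep a special case in mind. If each block is spanned by matrices $e_ie_j^T+e_je_i^T$, the blocks colour the edges of the complete graph on $n$ vertices. Proposition 6 then forbids four-cycles with four different colours. Such colourings were studied by Erdős, Simonovits and Sós [8] and by Alon [1], who showed that they use at most $\lfloor4n/3\rfloor-1$ colours. In the regression splitting, the block of $\beta_j$ is the star joining $j$ to $0,\dots,j-1$.

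In general, the blocks are arbitrary subspaces. There are then no vertices and no edges, and we have to count with traces instead.

### 2.2 Products of matrices from different blocks

Fix an orthonormal basis $\mathcal B_a$ of each block, and let $\mathcal B$ be their union. We will use two elementary facts. First, when $X$ runs through an orthonormal basis of $\mathrm{Sym}_n$,
$$2\sum_XXMX=(\operatorname{tr}M)I+M^T.\tag{2}$$
Second, $\operatorname{tr}(XYZW)=\sum X_{ij}Z_{kl}Y_{jk}W_{li}$ is the scalar product of $X\otimes Z$ with a tensor obtained from $Y\otimes W$ by permuting indices. So, when $X,Y,Z,W$ each run through an orthonormal family,
$$\big\|\big(\operatorname{tr}(XYZW)\big)_{(X,Z),(Y,W)}\big\|_{\rm op}\leq1.\tag{3}$$

No such bound holds for the matrix with rows $(X,Y)$ and columns $(Z,W)$. But on rainbow quadruples, Proposition 6 lets us exchange two letters and return to (3). This gives the next proposition.

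**Proposition 7.**

(a) The sum of $\operatorname{tr}(XYZW)^2$ over the rainbow quadruples of $\mathcal B^4$ is at most $13n^3$.

(b) Take two disjoint sets of blocks, all of dimension at most $k$. Let $\mathcal U,\mathcal U'\subset T_0$ be orthonormal families contained respectively in the sum of the first set and in the sum of the second. For any linear map $\Lambda$ from $\mathrm M_n(\mathbb R)$ to a Euclidean space,
$$\sum_{X\in\mathcal U,\,Y\in\mathcal U'}\|\Lambda(XY)\|^2\leq11k\,\|\Lambda\|^2.$$

*Proof.* Let $\mathcal P$ be the set of ordered pairs of elements of $\mathcal B$ from different blocks. On $\mathbb R^{\mathcal P}$, let $\Pi_a$ (resp. $\Pi_{ab}$) be the coordinate projection onto the pairs that use block $a$ (resp. blocks $a$ and $b$). Then $\sum_a\Pi_a=2I$ and $\sum_{a<b}\Pi_{ab}=I$.

For a matrix $M$ indexed by $\mathcal P$, let $M^\circ$ be obtained by keeping only the entries indexed by rainbow quadruples. By inclusion–exclusion,
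$$M=M^\circ+\sum_a\Pi_aM\Pi_a-\sum_{a<b}\Pi_{ab}M\Pi_{ab},\tag{4}$$
so $\|M^\circ\|_{\rm op}\leq4\|M\|_{\rm op}$.

We view $h$ as a vector of $\mathbb R^{\mathcal P}$, with $\|h\|^2\leq d/4$. Let $G$ and $F$ be the matrices whose entries at $((X,Y),(X',Y'))$ are respectively
$$\langle XY,X'Y'\rangle=\operatorname{tr}(X'XYY')\qquad\text{and}\qquad\operatorname{tr}(XX'YY')-2h(X',Y)h(X,Y').$$
We have $G\geq0$. By (3), and since the form $h$ has operator norm $1/2$, we have $\|F\|_{\rm op}\leq3/2$. The vanishing of $R(X',X,Y,Y')$ on rainbow quadruples gives
$$(G-2hh^T)^\circ=F^\circ,\qquad\|F^\circ\|_{\rm op}\leq6.\tag{5}$$

(a) The sum is $\|G^\circ\|^2$. By (2), $\operatorname{tr}G\leq n(n+1)^2/4\leq n^3$. Therefore
$$\|G^\circ\|^2=\langle F^\circ,G\rangle+2\langle hh^T,G^\circ\rangle\leq6n^3+\tfrac n2\|G^\circ\|,$$
which implies $\|G^\circ\|^2\leq12n^3+n^2/4$.

(b) An element of $\operatorname{span}\mathcal U\otimes\operatorname{span}\mathcal U'$ is a vector $c\in\mathbb R^{\mathcal P}$ with $h^Tc=0$, which only involves blocks of dimension at most $k$. By (4) and (5),
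$$c^TGc\leq6\|c\|^2+\sum_a(\Pi_ac)^TG\,\Pi_ac+2\sum_{a<b}(h^T\Pi_{ab}c)^2 .$$
The $a$-th term of the first sum has the form $\|\sum_{X\in\mathcal B_a}(XA_X+A'_XX)\|^2$, with $\sum_X(\|A_X\|^2+\|A'_X\|^2)=\|\Pi_ac\|^2$. It is thus at most $2k\|\Pi_ac\|^2$. In the second sum, $\|\Pi_{ab}h\|^2\leq k/2$ for the blocks involved. Hence $c^TGc\leq(6+4k+k)\|c\|^2$.

In other words, the multiplication map $X\otimes Y\mapsto XY$ has operator norm at most $\sqrt{11k}$ on this tensor product. Composing it with $\Lambda$ gives the result. ∎

## 3 Large blocks

### 3.1 Statements

For the regression splitting, $\sum_a(d_a-td)_+=\big(\frac12(1-t)^2+o(1)\big)d^2$ for each $t\in(0,1]$. The following theorem says that this cannot be lowered for any value of $t$, as long as no block contains a positive proportion of the parameters.

**Theorem 8.** Consider a sequence of compatible splittings of open subsets of $\mathbb G_d$, with $d\to\infty$ and $\max_ad_a=o(d^2)$. For every $t\in(0,1]$,
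$$\liminf\frac1{d^2}\sum_a(d_a-td)_+\geq\frac{(1-t)^2}2 .$$

**Theorem 9 (Triangular splittings are asymptotically optimal).** Let $p>1$. As $d\to\infty$,
$$\min\,\max_ad_a=(1+o(1))\,d,\qquad\min\,\sum_ad_a^p=(1+o(1))\,\frac{d^{p+1}}{p+1},$$
where the minima are over all compatible splittings of open subsets of $\mathbb G_d$. The same holds for the minima over global splittings.

For instance, the diagonal blocks of a block diagonal Fisher matrix always have at least $(1/3-o(1))d^3$ entries in total. The parametrization of eNES reaches this bound.

*Proof of Theorem 9 from Theorem 8.* The upper bounds come from Proposition 2. In particular, the minimizers of either quantity satisfy $\max d_a=O(d^{1+1/p})$, so Theorem 8 applies to them. For any $t<1$, it shows that $\max d_a>td$ when $d$ is large. Next, $x^p=p(p-1)\int_0^\infty t^{p-2}(x-t)_+\,\mathrm dt$, so Fatou's lemma gives
$$\liminf\frac1{d^{p+1}}\sum_ad_a^p\geq\frac{p(p-1)}2\int_0^1t^{p-2}(1-t)^2\,\mathrm dt=\frac1{p+1}.\qquad∎$$

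To prove Theorem 8, we first define the "stars" contained in a block. We then show that their sets of leaves are almost nested, and deduce the distribution of their sizes.

### 3.2 Centres and leaves

In the rest of this section and in the Appendix, we add the block $V_0=\mathbb Re_0e_0^T$, so that the blocks decompose $\mathrm{Sym}_n$. We set
$$\eta=\Big(\frac1n+\frac{\max_ad_a}{n^2}\Big)^{1/4}$$
and assume $\eta\leq1$. The constants in $O(\cdot)$ are absolute. Note that $\sum d_a\leq n^2$ and $\sum d_a^2\leq\eta^4n^4$.

Define self-adjoint operators on $\mathrm M_n(\mathbb R)$ by
$$\Phi_a(M)=\frac2n\sum_{X\in\mathcal B_a}XMX,\qquad\Phi(M)=\sum_a\Phi_a(M)=\frac{(\operatorname{tr}M)I+M^T}n .$$
They send positive semidefinite matrices to positive semidefinite matrices. The matrices $\Delta_a=\Phi_a(I)$ have trace $2d_a/n$, and their sum is $(1+1/n)I$.

Choose an orthonormal eigenbasis of each $\Delta_a$. A *centre* is a pair $\alpha=(a,v_\alpha)$, where $v_\alpha$ is a vector of the $a$-th basis whose eigenvalue $s_\alpha$ is larger than $\eta$. We then write $\alpha\in a$. Block $a$ has $r_a\leq2d_a/(\eta n)$ centres, so
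$$r_a^2\leq4\eta^2d_a,\qquad\sum_ar_a^2\leq4\eta^2n^2.\tag{6}$$

We abbreviate $\frac1n\sum_\alpha$ to $\mathsf S_\alpha$ and $\frac1{n^2}\sum_{\alpha,\beta}$ to $\mathsf S_{\alpha\beta}$, the sums being over all centres. We set $\omega=\mathsf S_\alpha s_\alpha$. Then $s_\alpha\leq1+1/n$, $\omega\leq2$, and $\mathsf S_\alpha1\leq2/\eta$.

For $\alpha\in a$, let
$$L_\alpha=n\,\Phi_a(v_\alpha v_\alpha^T),\qquad q_{\alpha\beta}=\frac1n\operatorname{tr}(L_\alpha L_\beta).$$
For a star in a graph, $L_\alpha$ is the projection onto the leaves, and $nq_{\alpha\beta}$ counts common leaves. In general,
$$0\leq L_\alpha\leq I+v_\alpha v_\alpha^T,\qquad\operatorname{tr}L_\alpha=ns_\alpha,\qquad0\leq q_{\alpha\beta}\leq\min(s_\alpha,s_\beta)+\frac2n.\tag{7}$$

### 3.3 Three counting lemmas

Only the first of these lemmas uses the curvature.

**Lemma 10.** $\ \mathsf S_{\alpha\beta}\,q_{\alpha\beta}^2\leq2\,\mathsf S_\alpha s_\alpha^2-\frac12+O(\eta)$.

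*Proof.* We write $\operatorname{Tr}$ for the trace of operators on $\mathrm M_n(\mathbb R)$. The numbers
$$\operatorname{Tr}(\Phi_a\Phi_b\Phi_c\Phi_e)=\frac{16}{n^4}\sum_{(X,Y,Z,W)\in\mathcal B_a\times\mathcal B_b\times\mathcal B_c\times\mathcal B_e}\operatorname{tr}(XYZW)^2$$
are nonnegative, and their sum is $\operatorname{Tr}\Phi^4\geq1$. Let $\Gamma=\sum_a\Phi_a^2$. Every quadruple $(a,b,c,e)$ falls in at least one of the following cases.

- *Four different indices.* Those without the index $0$ contribute $O(1/n)$, by Proposition 7(a). The others contribute $O(1/n^2)$, since $\sum_{X,Y,Z}(e_0^TXYZe_0)^2\leq(\sum_X\|Xe_0\|^2)^2\leq n^2$.
- *$a=c$ or $b=e$.* By (3), the contribution is at most $32n^{-4}\sum d_a^2=O(\eta)$.
- *$a=b$ or $c=e$.* The contribution is exactly $2\operatorname{Tr}(\Gamma\Phi^2)-\operatorname{Tr}\Gamma^2$.
- *$b=c$ or $e=a$.* The contribution is the same as in the previous case.

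Consequently,
$$\tfrac12\leq2\operatorname{Tr}(\Gamma\Phi^2)-\operatorname{Tr}\Gamma^2+O(\eta).$$

The operator $\Gamma$ is positive semidefinite, with trace $4n^{-2}\sum d_a\leq4$. In operator norm, $\Phi^2$ is within $3/n$ of the orthogonal projection onto $\mathbb RI$. So
$$\operatorname{Tr}(\Gamma\Phi^2)=\frac1n\sum_a\operatorname{tr}\Delta_a^2+O(1/n)=\mathsf S_\alpha s_\alpha^2+O(\eta).$$
Finally, the matrices $v_\alpha v_\alpha^T$ with $\alpha\in a$ are orthonormal, so $\Phi_a^2\geq n^{-2}\sum_{\alpha\in a}\langle L_\alpha,\cdot\rangle L_\alpha$. Summing over $a$, we obtain $\operatorname{Tr}\Gamma^2\geq\mathsf S_{\alpha\beta}\,q_{\alpha\beta}^2$. ∎

In a graph, the next lemma would follow from the fact that an edge belongs to only one colour. Its proof is in the Appendix.

**Lemma 11.** $\ \mathsf S_{\alpha\beta}\,s_\alpha q_{\alpha\beta}\geq\mathsf S_\alpha s_\alpha^2-\omega+\frac32\omega^2-O(\eta)$.

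The last lemma is an analogue of Landau's inequalities for the scores of a tournament [12]. Let $\varphi(t)=\frac1n\#\{\alpha:s_\alpha>t\}$.

**Lemma 12.** For every block $a$ and every $t\in[0,1]$,
$$n\sum_{\alpha\in a}s_\alpha\leq(1+4\eta^2)d_a,\qquad\int_t^\infty\varphi\leq\frac{(1-t)^2}2+O(\eta).$$

*Proof.* For an orthogonal projection $P$ of $\mathbb R^n$, of rank $\rho$, let $\pi_P(X)=X-(I-P)X(I-P)$. This is an orthogonal projection of $\mathrm{Sym}_n$, of rank $\rho n-\rho(\rho-1)/2$. It increases with $P$, and $\|\pi_PX\|^2=2\|PX\|^2-\|PXP\|^2$.

If $C$ is the projection onto the span of the $v_\alpha$ for a set $\mathcal A$ of centres of block $a$, it follows that
$$\sum_{X\in\mathcal B_a}\|\pi_CX\|^2\geq n\sum_{\alpha\in\mathcal A}s_\alpha-r_a^2.\tag{8}$$
The left side is at most $d_a$, so (6) gives the first claim.

Now let $P$ be the projection onto the span of all the $v_\alpha$ with $s_\alpha>t$. Its rank is $xn$ for some $x\leq\varphi(t)$. Apply (8) to these centres in each block, and sum over the blocks. The sum of the left sides is at most the rank of $\pi_P$, so
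$$\mathsf S_\alpha\, s_\alpha\mathbf 1_{s_\alpha>t}\leq x-\frac{x^2}2+O(\eta).$$
Subtracting $t\varphi(t)\geq tx$, we find $\int_t^\infty\varphi\leq x(1-t)-x^2/2+O(\eta)$. The maximum of $x(1-t)-x^2/2$ is $(1-t)^2/2$. ∎

### 3.4 Proof of Theorem 8

By hypothesis, $\eta\to0$. Lemmas 10 and 11 give
$$\begin{aligned}\mathsf S_{\alpha\beta}(s_\alpha-q_{\alpha\beta})(s_\beta-q_{\alpha\beta})&=\omega^2-2\,\mathsf S_{\alpha\beta}\,s_\alpha q_{\alpha\beta}+\mathsf S_{\alpha\beta}\,q_{\alpha\beta}^2\\&\leq-2\big(\omega-\tfrac12\big)^2+O(\eta).\end{aligned}$$
Let $u_{\alpha\beta}=\min(s_\alpha,s_\beta)$. By (7), each term on the left is at least $(u_{\alpha\beta}-q_{\alpha\beta})^2-4/n$. Since $\mathsf S_{\alpha\beta}(4/n)\leq16\eta^2$, we obtain
$$\mathsf S_{\alpha\beta}(u_{\alpha\beta}-q_{\alpha\beta})^2=O(\eta).$$
This is the sense in which the sets of leaves are almost nested.

We have $u^2-q^2\leq2u(u-q)$ and $\mathsf S_{\alpha\beta}\,u_{\alpha\beta}^2\leq\omega^2\leq4$. By the Cauchy–Schwarz inequality, we can thus replace $q$ by $u$ in Lemma 10, at the cost of $O(\sqrt\eta)$:
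$$\frac12-O(\sqrt\eta)\leq2\,\mathsf S_\alpha s_\alpha^2-\mathsf S_{\alpha\beta}\,u_{\alpha\beta}^2=\int_0^\infty2t\big(2\varphi(t)-\varphi(t)^2\big)\,\mathrm dt.$$
The range $t>1$ contributes at most $O(1/n)$, because $2\varphi-\varphi^2\leq1$ and $\varphi$ vanishes beyond $1+1/n$.

On $[0,1]$, write $\varphi(t)=1-t+\nu(t)$. Then $2\varphi-\varphi^2=1-t^2+2t\nu-\nu^2$, and $\int_0^12t(1-t^2)\,\mathrm dt=\frac12$. Therefore
$$\int_0^1t\nu^2\leq2\int_0^1t^2\nu+O(\sqrt\eta)=4\int_0^1t\Big(\int_t^1\nu\Big)\mathrm dt+O(\sqrt\eta).$$
By Lemma 12, $\int_t^1\nu\leq O(\eta)$. Hence $\int_0^1t\nu^2\to0$, and for fixed $t\in(0,1]$,
$$\mathsf S_\alpha(s_\alpha-t)_+\geq\int_t^1\varphi=\frac{(1-t)^2}2+o(1).$$

It remains to pass from centres to blocks. The function $x\mapsto(x-t)_+$ is superadditive on $\mathbb R_+$, so the first claim of Lemma 12 gives
$$\mathsf S_\alpha(s_\alpha-t)_+\leq\frac1{n^2}\sum_a(d_a-tn)_++4\eta^2 .$$
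The added block $V_0$ contributes at most $1/n^2$, and the theorem follows. ∎

## 4 Small blocks

Theorem 8 says nothing about sets of $o(d^2)$ parameters, or about splittings with a very large block. The result of this section covers both situations.

**Theorem 13.** In any compatible splitting of an open subset of $\mathbb G_d$, and for any $k\geq1$,
$$N_k:=\sum_{a\,:\,d_a\leq k}d_a\leq440\,kd .$$

By Proposition 3, this is sharp up to the constant for all $k\leq d$.

In a graph, the argument would be the following. Many edges produce many paths of length three with three different colours. Each of these paths must be closed by an edge of one of its own colours, and small colours cannot close that many paths. For matrices, paths are replaced by double commutators.

### 4.1 Setting

Divide the blocks of dimension at most $k$ into three classes, which will be chosen at random in Section 4.4. Let $V^i$ be the sum of the blocks of class $i$, let $U_i=V^i\cap T_0$, and let $\mathcal U_i$ be an orthonormal basis of $U_i$. The codimension of $U_i$ in $V^i$ is at most $d$. We will estimate
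$$\mathcal E=\sum_{X\in\mathcal U_1,\;Y\in\mathcal U_2,\;Z\in\mathcal U_3}\big\|[[X,Y],Z]\big\|^2$$
from above and from below.

For a subspace $U\subset T$, let $D(U)=\sum X^2$, the sum being over any orthonormal basis of $U$. This matrix plays the role of the degrees in a graph. If $U\subset U'$, then $D(U')-D(U)$ is positive semidefinite, with trace $\dim U'-\dim U$. We write $D_i=D(U_i)$, which has rank at most $d$.

### 4.2 Upper bound

**Lemma 14.** $\ \mathcal E\leq176\,k^2N_k$.

*Proof.* For $X,Y,Z\in T_0$, the double commutator lies in $T_0$, and (1) shows that its scalar product with $W\in T$ is $2R(X,Y,Z,W)$. So
$$\mathcal E=4\sum_{W\in\mathcal B}\ \sum_{X,Y,Z}R(X,Y,Z,W)^2 .$$
By Proposition 6 and multilinearity, $W\in\mathcal B_a$ contributes nothing unless block $a$ belongs to one of the three classes.

Suppose that it belongs to the first class. For $Y\in V^2$ and $Z\in V^3$, the linear form $R(\cdot,Y,Z,W)$ vanishes on the other blocks of $V^1$. The sum over $X\in\mathcal U_1$ is therefore at most the sum over $X\in\mathcal B_a$. For the other two classes, we replace $\mathcal U_2$ or $\mathcal U_3$ by $\mathcal B_a$ in the same way.

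Now fix the two arguments taken from $\mathcal B_a$. The other two lie in $T_0$, so the terms in $h$ vanish, and $R=\operatorname{tr}(XYZW)-\operatorname{tr}(YXZW)$. For each of these traces, the sum of the squares over the two free arguments is at most $11k$. This follows from Proposition 7(b) if the free arguments are adjacent, and from (3) if they are not. Hence $\mathcal E\leq4\cdot44k\sum_{d_a\leq k}d_a^2\leq176k^2N_k$. ∎

### 4.3 Lower bound

**Lemma 15.** For $\lambda>0$, let $\tau_i=\operatorname{tr}\big(D_2(D_i+\lambda I)^{-1}\big)$. Then
$$\mathcal E\geq\lambda^2\big(\dim U_2-\lambda\tau_1-\lambda\tau_3\big)-\lambda N_k-44kd .$$

*Proof.* The sums over $X$, $Y$ and $Z$ run through $\mathcal U_1$, $\mathcal U_2$ and $\mathcal U_3$.

We first sum over $Z$. Let $\Lambda(M)=\sum_ZZMZD_3^{-1/2}$, where the inverse is taken on the range of $D_3$ (every $Z$ vanishes on $\ker D_3$). Since the $Z$ are orthonormal,
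$$\|\Lambda\|^2=\sum_Z\|ZD_3^{-1/2}\|^2=\operatorname{rank}D_3\leq d .$$
For an antisymmetric matrix $K$,
$$\sum_Z\|[K,Z]\|^2=2\|KD_3^{1/2}\|^2-2\langle KD_3^{1/2},\Lambda(K)\rangle\geq\|KD_3^{1/2}\|^2-\|\Lambda(K)\|^2 .$$
Let $Q_i=D_i(D_i+\lambda I)^{-1}$, so that $0\leq Q_i\leq I$ and $D_i\geq\lambda Q_i$. We take $K=[X,Y]$ and apply Proposition 7(b) to $\Lambda(XY)$ and to $\Lambda(YX)$. This gives
$$\mathcal E\geq\lambda\sum_{X,Y}\|[X,Y]Q_3^{1/2}\|^2-44kd.\tag{9}$$

Next, we expand the commutator and drop one of the two squares:
$$\sum_{X,Y}\|[X,Y]Q_3^{1/2}\|^2\geq\sum_Y\operatorname{tr}(D_1YQ_3Y)-2\sum_{X,Y}\operatorname{tr}(YXYXQ_3).\tag{10}$$
The operator $M\mapsto\sum_XXMX$ has Hilbert–Schmidt norm $\sqrt{\dim U_1}$. The last sum in (10) is thus at most
$$\sum_Y\Big\|\sum_XXYX\Big\|\leq\sqrt{\dim U_1\dim U_2}\leq\frac{N_k}2 .$$

Finally, since $\operatorname{tr}((I-Q_1)Y(I-Q_3)Y)\geq0$,
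$$\frac1\lambda\operatorname{tr}(D_1YQ_3Y)\geq\operatorname{tr}(Q_1YQ_3Y)\geq1-\operatorname{tr}\big((I-Q_1)Y^2\big)-\operatorname{tr}\big((I-Q_3)Y^2\big).$$
We sum over $Y$, use $I-Q_i=\lambda(D_i+\lambda I)^{-1}$, and substitute in (10) and (9). ∎

### 4.4 Proof of Theorem 13

Assign the blocks to the three classes independently and uniformly. Then $E[\dim U_2]\geq N_k/3-d$. To bound $E[\tau_1]$, we use an exchange argument known from the sampling of leverage scores [4].

Fix a block $b$ of dimension at most $k$, and the classes of all the other blocks. Let $D^+$ be the value of $D_1$ when $b$ is in class 1, and $D^-$ its value when $b$ is in class 2. We have $D^+\leq D^-+kI$, so
$$(D^-+\lambda I)^{-1}\leq\Big(1+\frac k\lambda\Big)(D^++\lambda I)^{-1}.$$
The two cases are equally likely. We take the trace against $D(V_b)$, average, and sum over $b$. Since $D_2\leq D(V^2)$, this gives
$$E[\tau_1]\leq\Big(1+\frac k\lambda\Big)E\Big[\operatorname{tr}\big(D(V^1)(D_1+\lambda I)^{-1}\big)\Big]\leq\Big(1+\frac k\lambda\Big)\Big(d+\frac d\lambda\Big).$$
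The last step uses $\operatorname{tr}Q_1\leq d$ and $\operatorname{tr}(D(V^1)-D_1)\leq d$. The same bound holds for $\tau_3$.

We choose $\lambda=40k$, so that $\lambda E[\tau_1+\tau_3]\leq85kd$. Taking expectations in Lemmas 14 and 15, we find
$$176k^2N_k\geq1600k^2\Big(\frac{N_k}3-86kd\Big)-40kN_k-44kd .$$
Dividing by $k^2$ gives $317N_k\leq137644\,kd$, and so $N_k\leq440kd$. ∎

## 5 The number of learning rates

**Corollary 16.** The largest number of blocks in a compatible splitting of an open subset of $\mathbb G_d$ lies between $2d$ and $440\,d\ln(d+1)+d$.

*Proof.* The lower bound is Proposition 2. For the upper bound, we write $1=d_a\sum_{k\geq d_a}\frac1{k(k+1)}$ and sum over the blocks:
$$m=\sum_{k\geq1}\frac{N_k}{k(k+1)}\leq440d\sum_{k=1}^d\frac1{k+1}+\frac{d(d+3)}{2(d+1)}.\qquad∎$$

In particular, in high dimension, blockwise GIGO cannot give each parameter its own learning rate.

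The logarithm disappears under a symmetry assumption. Let $\mathcal T_d$ be the group of maps $x\mapsto Ax+b$, with $A$ lower triangular with positive diagonal. Such a map multiplies $\sigma_j$ by a constant and sends $\beta_j$ to an affine function of $\beta_j$. It thus preserves the blocks of the regression splitting.

**Proposition 17.** A global compatible splitting whose blocks are preserved by $\mathcal T_d$ has at most $2d$ blocks.

*Proof.* The group $\mathcal T_d$ acts simply transitively on $\mathbb G_d$, so the blocks decompose its Lie algebra $\mathfrak t$. Any sum of blocks is an integrable left-invariant distribution, hence a subalgebra.

The algebra $\mathfrak t$ consists of the lower triangular $n\times n$ matrices whose first row is zero. Its derived algebra $\mathfrak n$ consists of the strictly lower triangular matrices, and the ideal $[\mathfrak n,\mathfrak n]$ has codimension $2d$ in $\mathfrak t$. We can therefore choose at most $2d$ blocks whose sum $\mathfrak h$ maps onto $\mathfrak t/[\mathfrak n,\mathfrak n]$.

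Then $[\mathfrak h,\mathfrak h]$ maps onto $\mathfrak n/[\mathfrak n,\mathfrak n]$. By a standard property of nilpotent Lie algebras (see [5]), it generates $\mathfrak n$. So $\mathfrak h$ contains $\mathfrak n$, and $\mathfrak h=\mathfrak t$. ∎

## Conclusion

The triangular parametrizations of the Gaussian family are asymptotically optimal, for the largest block and for every power sum of the block dimensions with exponent $p>1$. We also found, up to a constant factor, how many parameters can be placed in blocks of any given size. These bounds only use the curvature at one point, so they hold on arbitrarily small open sets.

Two questions remain. Our general bounds are informative only in high dimension, and we did not try to optimize the constant $440$. We also did not determine the maximal number of blocks. Proposition 17 suggests that it is $2d$, but without invariance our upper bound is larger by a factor of order $\log d$.

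## Appendix

*Proof of Lemma 11.* Let $C_a=\sum_{\alpha\in a}v_\alpha v_\alpha^T$, $E_a=I-C_a$ and $B_a=\Phi_a(C_a)$. Consider the positive semidefinite matrices
$$M_1=\sum_aC_a\Delta_a=\sum_\beta s_\beta v_\beta v_\beta^T,\qquad M_2=\sum_aB_a=\mathsf S_\beta L_\beta,\qquad M_3=\sum_aE_a\Phi_a(E_a)E_a .$$
We have $\operatorname{tr}M_1=\operatorname{tr}M_2=n\omega$ and $M_1\leq2I$.

We first show that $M_1+M_2+M_3$ is close to $I$. Since $C_a$ commutes with $\Delta_a$,
$$\Delta_a=C_a\Delta_a+E_aB_aE_a+E_a\Phi_a(E_a)E_a .$$
The matrix $B_a-E_aB_aE_a=C_aB_a+E_aB_aC_a$ has trace norm at most $2\sqrt{\operatorname{tr}(B_a)\operatorname{tr}(C_aB_a)}$, and
$$\operatorname{tr}(C_aB_a)=\frac2n\sum_{X\in\mathcal B_a}\|C_aXC_a\|^2\leq\frac{2r_a^2}n .$$
We sum over $a$, using the Cauchy–Schwarz inequality, (6), and $\sum\Delta_a=(1+1/n)I$:
$$\|I-M_1-M_2-M_3\|_1\leq1+8\eta n=O(\eta n).\tag{11}$$
In particular, $\operatorname{tr}M_3=n(1-2\omega+O(\eta))$.

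Now let $A=\mathsf S_\alpha s_\alpha L_\alpha$. By (7), $0\leq A\leq\omega I+M_1/n\leq(\omega+2/n)I$. We have
$$\frac{\operatorname{tr}A}n=\mathsf S_\alpha s_\alpha^2,\qquad\frac{\operatorname{tr}(AM_2)}n=\mathsf S_{\alpha\beta}\,s_\alpha q_{\alpha\beta},\qquad\frac{\operatorname{tr}(AM_3)}n\leq\omega(1-2\omega)+O(\eta).$$

It remains to bound $\frac1n\operatorname{tr}(AM_1)=\mathsf S_{\alpha\beta}\,s_\alpha s_\beta\,v_\beta^TL_\alpha v_\beta$. By (6), the pairs of centres of the same block contribute $O(\eta^2)$. If $\alpha\in a$ and $\beta\in b$ with $a\neq b$, then (2) gives
$$v_\beta^TL_\alpha v_\beta+v_\alpha^TL_\beta v_\alpha=2\sum_{X\in\mathcal B_a\cup\mathcal B_b}(v_\alpha^TXv_\beta)^2\leq1+(v_\alpha^Tv_\beta)^2 .$$
Moreover, $\mathsf S_{\alpha\beta}\,s_\alpha s_\beta(v_\alpha^Tv_\beta)^2=n^{-2}\operatorname{tr}M_1^2\leq4/n$. Symmetrizing in $\alpha$ and $\beta$, we get $\frac1n\operatorname{tr}(AM_1)\leq\omega^2/2+O(\eta)$.

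By (11), $\operatorname{tr}\big(A(I-M_1-M_2-M_3)\big)=O(\eta n)$. Therefore
$$\mathsf S_{\alpha\beta}\,s_\alpha q_{\alpha\beta}\geq\mathsf S_\alpha s_\alpha^2-\frac{\omega^2}2-\omega(1-2\omega)-O(\eta),$$
which is the statement of the lemma. ∎
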